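# Group Testing at Small Constant Defective Rates: Polylogarithmic Excess in Polylogarithmically Many Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing one has to find the defectives among $n$ elements by asking whether chosen subsets contain a defective. If the elements are defective independently with a known probability $r$, at least $nh(r)$ queries are needed on average, where $h$ is the binary entropy function. We show that, for every fixed $r$ below a small absolute constant, an expected number of $nh(r)+O(\log^6 n)$ queries suffices, and that they can be asked in $O(\log^6 n)$ stages of parallel queries. The outcome is always correct. For exactly $d=rn$ defectives the same holds with $\log_2\binom nd$ in place of $nh(r)$. It follows that $O(\log^6(1/\epsilon))$ stages suffice to come within $\epsilon n$ of the entropy bound for large $n$. Conversely, $\Omega(\log(1/\epsilon))$ stages are necessary, provided that no power of $1-r$ equals $1/2$. The hidden constants depend on $r$.

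**Keywords:** group testing, entropy bound, parallel queries, randomized algorithm, linear regime

## 1 Introduction

Let $n$ elements be given, some of which are defective. A query specifies a subset, called a pool, and tells us whether the pool is positive (contains a defective) or negative. The task is to identify all defectives with few queries. The problem goes back to the screening of blood samples [7]; see [5] for a survey.

A strategy is organized in stages. All pools of a stage are queried simultaneously, and they may depend only on the answers from earlier stages. Queries and stages are both costly, and we want to know how far they can be saved at the same time.

We consider a constant defective rate $r$, known to the searcher. In the *statistical model* every element is defective independently with probability $r$. In the *combinatorial model* there are exactly $d=rn$ defectives. Strategies may be randomized but must always be correct. Logarithms are to base 2. In the statistical model the expected query number is at least $nh(r)$, and we call the difference the *excess* of the strategy.

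Damaschke and Sheikh Muhammad [6] asked for strategies that are both query-optimal and minimal adaptive. They showed that four stages achieve the entropy bound up to a factor that tends to 1 as $r\to0$. For $d=n^\theta$, $\theta<1$, fewer stages are enough [6, 11].

For fixed $r$ the picture is different. One stage cannot beat individual testing [2], and two stages are studied in [4, 10]. For $r>(3-\sqrt5)/2$, even sequential strategies cannot beat individual testing [13]. For small $r$, the classical sequential strategies are based on binary splitting [8, 12]. The optimal nested strategy is analyzed in [15], and such strategies gain more than $0.95$ bits per query [3]. Still, their excess is linear in $n$, as is that of [6]. Improvements of the entropy lower bound for finite $n$ were given in [1, 14].

*Our main result is that, at every sufficiently small constant rate, the excess and the number of stages can be made polylogarithmic in $n$ simultaneously.* Both are $O(\log^6 n)$, with constants depending on $r$ (Theorem 2). Apart from an explicit countable set of rates, polylogarithmic excess requires $\Omega(\log n)$ stages (Theorem 1). For small rates outside this set, the number of stages needed for excess $\epsilon n$ therefore lies between $\Omega(\log(1/\epsilon))$ and $O(\log^6(1/\epsilon))$.

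The idea is to make the queries positive with probability exactly $1/2$. Untested elements are too coarse for that, so we adjust the pools by elements whose probabilities have been changed by earlier answers. Adjusting a pool consumes two such elements, and locating a defective takes $O(\log(1/r))$ pools. On the other hand, one positive pool can produce $\Omega(1/r)$ of them. Hence production can pay for itself. The difficulty is to run many producers in parallel without long waiting times, and to start and dissolve them without wasting information.

Some ingredients are known. Sets are treated as single elements, like the cells in [6]. Elements about which nothing remains known are reused, as in [12]. The variation estimate in Lemma 7 is the argument of Lasota and Yorke [9] for expanding maps.

## 2 Searching with Exactly Balanced Queries

In Sections 2 and 3 we use the statistical model, $r$ is below a sufficiently small absolute constant, and $n$ is large depending on $r$. From now on $O,\Omega,\Theta$ hide absolute constants, whereas $O_r,\Omega_r$ hide constants that may depend on $r$. We write "whp" for a failure probability of at most $n^{-10}$. If a whp bound on time or resources is violated, the strategy *aborts* and tests all elements individually in one last stage.

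An event of probability $p$ has *mass* $-\ln(1-p)$. Masses add up in unions of independent events. Put $\lambda=-\ln(1-r)$ and $L=\log(1/r)$. For an input $X$ with $k$ defectives let
$$\iota(X)=k\log(1/r)+(n-k)\log(1/(1-r)).$$
Its expectation is $nh(r)$.

The strategy may create *dummies*, that is, fictitious elements that are independently defective with prescribed probabilities. A simulator draws their states and combines them with the real test results. The strategy sees the state of a dummy only if it *opens* it, which needs no query. The *cost* of a dummy is $\log(1/p)$, where $p$ is the probability of the state it actually has.

We describe the strategy by cooperating *processes*. A process owns some *atoms*, which are sets of elements, each with a nominal probability of being positive. It also keeps a *record*, which is a Boolean condition on the states of its atoms. It computes nominal probabilities as if its atoms were independent and then conditioned on the record. An awake process may do the following.

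- It may take a new atom: an element from the *stock* (initially all real elements, with probability $r$), a new dummy, or a set offered by another process.
- It may query a union of its atoms, or open an atom that is a dummy, and record the result.
- It may offer a union of its atoms, with its nominal probability. Then it sleeps until the taker releases this set.
- It may release an atom whose state is determined by the record. This atom is *settled*, and the process that offered it, if any, records the state.
- It may release an atom on which the record does not depend. This atom is *returned* to the offering process or to the stock.

Make every process a child of the taker of its offer. Since takers are awake, we get a forest whose leaves are elements. We also allow awake processes to be merged or split, provided that this forest structure and the conjunction of the records are preserved, and nominal probabilities are computed from the leaves upwards. A query is *balanced* if its nominal probability is $1/2$.

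**Lemma 1.** *Given everything learned so far, different trees of the forest are independent, and the nominal probabilities of their roots are the true ones. If all queries are balanced, their number is at most $\iota(X)$ plus the total cost of the dummies.*

*Proof.* By induction over the actions, the strategy's knowledge is equivalent to the states of the settled elements together with all records. Start from the product prior and impose the records from the leaves upwards. Disjoint subtrees remain independent, and every offered set gets its nominal probability under the records of its subtree. At a root, no further condition concerns the tree. This proves the first claim.

Now fix the strategy's random choices, other than the states of the dummies. The queries of one stage will always belong to different trees. Hence a history with $T$ balanced queries has probability at most $2^{-T}$. The history is determined by $X$ and the states of the dummies created in it. So its probability is at least $2^{-\iota(X)-C}$, where $C$ is their total cost. □

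We use Chernoff bounds in the following form.

**Lemma 2.** *Let finitely many activities be interleaved, so that every random outcome belongs to one activity and has a distribution determined by the state of that activity. Let activity $i$ produce a number $X_i\in[0,B]$. Suppose that $\mathrm{E}X_i\le\mu_i$, regardless of its initial state and of the inputs it receives. Then whp $\sum X_i\le2\sum\mu_i+10B\log n$. If instead $\mathrm{E}X_i\ge\mu_i$ in the same sense, then whp $\sum X_i\ge\frac12\sum\mu_i-10B\log n$.*

*Proof.* Let $\varphi_i$ be the supremum, over all ways to choose future inputs, of the conditional expectation of $2^{X_i/B}$. Before activity $i$ starts, use the upper bound $\varphi_i=1+\mu_i/B$. Then $\prod\varphi_i$ is a supermartingale, and Markov's inequality gives the first bound. For the second, use $2^{-X_i/B}\le1-X_i/(2B)$. □

For the moment, assume that *fillers* are available on demand. These are atoms of any requested probability in $[1/400,1/2]$.

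**Lemma 3.** *An atom of probability $p\le2/5$ can be settled by balanced queries, after which all fillers used are released. The number of queries and fillers exceeds $x$ with probability $O(2^{-\Omega(x)})$.*

*Proof.* Call the atom $E$. If $p\le1/4$, we can *double* it: take a filler $F$ of probability $(1/2-p)/(1-p)$ and query $E\cup F$. A negative answer settles both. After a positive answer, $E$ has probability $2p$. Once $E$ is settled, $F$ is returned if $E$ is positive, and is known to be positive otherwise. In particular, an atom of probability $1/64$ is settled by at most five doublings and one direct query.

In general, we double until $E$ is settled or its probability lies in $(1/5,2/5]$. The latter happens with probability at most $5p$. Let $p$ now denote this new probability. Since $p/(1-p)\in(1/4,2/3]$, we can write
$$\frac p{1-p}=\prod_{i=1}^k(1-\sigma_i),\qquad \sigma_1=\dots=\sigma_{k-1}=\frac1{64},\quad \frac1{64}\le\sigma_k<\frac1{32},$$
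with $k=O(1)$. Put $p_0=p$ and define $p_i$ by
$$\frac{p_i}{1-p_i}=\frac1{1-\sigma_i}\cdot\frac{p_{i-1}}{1-p_{i-1}},$$
so that $p_k=1/2$.

An *attempt* works as follows. Take fillers $F_i$ of probabilities $\sigma_ip_i\ge1/320$, and put $E_0=E$ and $E_i=F_i\cup E_{i-1}$. Since $(1-\sigma_ip_i)(1-p_{i-1})=1-p_i$, the set $E_i$ has probability $p_i$. Query $E_k$. If it is negative, we are done. Otherwise settle $F_k,F_{k-1},\dots$ until one is positive. At its turn $F_i$ has probability $\sigma_i$, so only $F_k$ needs a recursive call. If all $F_i$ are negative, $E$ is positive. If some $F_i$ is positive, the attempt leaves no condition on $E,F_1,\dots,F_{i-1}$. Then we return these fillers and repeat the attempt.

Some $F_i$ is positive with probability $1-1/(2-2p)\le3/8$. The recursive call takes place and reaches an attempt of its own with probability at most $\frac12\cdot\frac5{32}$. Charge two successors to an attempt in the latter case, and one to any other attempt that is repeated. The charge is known before any successor starts, and its conditional expectation is at most $10/64+3/8<1$. By Azuma's inequality the number of attempts has an exponential tail. Every attempt accounts for $O(1)$ queries and fillers, and the number of initial doublings has a geometric tail. □

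We refer to this routine as *deciding* the atom. Whp a decision takes $O(\log n)$ queries.

Next we build fillers from a more modest resource. A *request* specifies a residue modulo $\lambda$. It is answered by two atoms, called *tuners*, with masses in $[10\lambda,12\lambda]$ whose sum has this residue. We explain later how requests are answered.

A *list* is a sequence of independent atoms with masses in $[\lambda,30\lambda]$ and total mass at most $\ln2$, in which every atom but the last is followed by at least twice its own mass. For any $y\in[50\lambda,\ln2]$, one request yields a list of mass exactly $y$, called a *block*. It consists of a suitable number of stock elements, the first tuner, 20 more stock elements, and the second tuner.

A *search* finds the first positive atom of a list $U_1,\dots,U_k$ that is known to be positive. Let the *weight* $w_i$ be the probability that this atom is $U_i$, and let $\omega=\max w_i$. By the definition of a list, all weights lie in $[\omega/60,\omega]$, we have $\omega\ge r$, and
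$$w_i\le\tfrac25(w_i+\dots+w_k)\qquad\text{for }i<k. \tag{1}$$
For (1), note that $(1-e^{-x})/(1-e^{-3x})\le2/5$ for small $x$. Whenever the weights are rescaled below, $\omega$ is rescaled by the same factor. Let $\delta$ be a small absolute constant, to be fixed in Lemma 5. The search is *fine* if $\omega\le\delta$, and *coarse* otherwise.

A fine search can make a *step* with any parameter $q\in[1/400,1/2]$. Choose the largest $j$ with $W:=w_1+\dots+w_j\le q-100\omega$. Take a block $Z$ of probability $(q-W)/(1-W)$, called the *padding*. This probability lies between $100r$ and $1/2$, so the block exists. Then $V=U_1\cup\dots\cup U_j\cup Z$ has probability exactly $q$. We query or offer $V$ and proceed according to the result.

- If $V$ is negative, continue with $U_{j+1},\dots,U_k$ and divide the weights by $1-W$.
- If $V$ is positive, recursively search the sequence $U_1,\dots,U_j,Z$ with weights $w_1/q,\dots,w_j/q,(q-W)/q$. If this finds some $U_i$, we are done. If it finds $Z$, split off the positive block $Z$ as a *new search*, to be done later, and continue as in the negative case.
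- If $V$ was offered and is returned, cancel the step and return the atoms of $Z$.

All members of the current sequence but the last are original atoms, with weights in $[\omega/60,\omega]$. The last is an original atom or a padding of weight in $[100\omega,101\omega]$. Indeed, if this holds before a step, then the members other than the last have total weight above $1/2$. Hence $j<k-1$ and $q-W<101\omega$, so it holds afterwards. This also shows that $W\ge q/2$ and that (1) is preserved. Every completed step multiplies $\omega$ by a factor between $1+1/800$ and $400$.

A coarse search has at most $60/\delta$ members in its current sequence. It decides them from left to right, until one is positive or only the last remains. Lemma 3 applies because of (1). When an original atom is finally found, it lies in every set that the search still has recorded as positive. So all unsettled atoms can be returned.

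**Lemma 4.** *Let a search be completed by steps with $q=1/2$, where $V$ is queried directly, starting either from its initial state or after any steps. In expectation this takes $O(L)$ steps and $O(1/\delta)$ decisions, and creates $O(\delta)$ new searches. The hidden constants do not depend on $\delta$. All three numbers are always $O_r(1)$.*

*Proof.* A *descent* consists of steps until the search is coarse, followed by the decisions. Since $\omega\ge r$ grows geometrically, a descent has $O(L)$ steps, and the sum of $\omega$ over them is $O(\delta)$.

A padding, when created, has probability $q-W\le101\omega$ of being the first positive member of $U_1,\dots,U_j,Z$. If the last member at the beginning of the descent is already a padding, then $\omega\le400\delta$, so its weight is $O(\delta)$ as well. Thus every descent ends in a padding with conditional probability $O(\delta)$. Only then is a new search created and another descent started. This gives the expectations. Every such descent also eliminates an original atom, so there are $O_r(1)$ descents. □

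A search needs fillers only for its few decisions, but it can supply a filler in each of its many steps. This is the reason why the recursion closes. An *operation* is a decision or a complete search, possibly preceded by one request. A *job* is a sequence of operations, each of which may depend on earlier results.

**Lemma 5.** *Consider jobs in different trees, with $O_r(\log n)$ operations each and at most $N=O_r(n)$ operations in total. Whp they can be executed by balanced queries in $O_r(\log^2n)$ stages, using $O(LN)+O_r(\log^2n)$ requests and $O_r(\log^2n)$ dummies with probabilities in $[r,1/2]$. Afterwards all atoms used for fillers and paddings are released.*

*Proof.* A *team* executes operations one after another and keeps a set of auxiliary searches, initially empty. Suppose that it needs a filler of probability $q$. If some auxiliary search is fine and awake, this search makes a step with parameter $q$ and offers $V$. Otherwise a new block of probability $q$ is offered, and if it turns out to be positive, it becomes an auxiliary search. Each filler uses one request. A team *leaves behind* its auxiliary searches and the new searches from paddings.

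Let a team complete at most $G$ searches, and let its decisions use $x_1,x_2,\dots$ fillers. By Lemmas 3 and 4, both $\sum x_i$ and $\sum x_i^2$ have expectation $O(G/\delta)$. A new block is offered only when all fine auxiliary searches are serving the current decision. Therefore at most $\max x_i$ fine ones remain in the end. An auxiliary search starts with $\omega=O(r)$ and needs $\Omega(L)$ steps to become coarse, if $r$ is small in terms of $\delta$. Therefore $O(\sum x_i/L)$ coarse ones remain. Altogether the team leaves behind an expected number of
$$O\Big(\delta G+\sqrt{G/\delta}+\frac G{\delta L}\Big)$$
searches. We choose $\delta$ small, then $G$ large, and then $r$ small, so that this is at most $G/4$. Now $\delta$ and $G$ are absolute constants.

We work in waves of parallel teams. Unless we abort, an operation involves $O_r(\log n)$ queries, requests and new searches. The bounds on expectations hold regardless of which tuners are supplied. So Lemma 2 applies with $B=O_r(\log n)$, with operations or teams of size $G$ as the activities.

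In the first wave every job has its own team. This takes $O_r(\log^2n)$ stages. Whp it makes $O(LN)+O_r(\log^2n)$ requests and leaves behind $O(N)+O_r(\log^2n)$ searches.

Suppose that $M\ge C_r\log^2n$ searches remain, for a large enough constant $C_r$. We distribute them to $\lceil M/G\rceil$ teams. Whp this wave makes $O(LM)$ requests and leaves behind at most $3M/4$ searches. There are $O(\log n)$ such waves, with $O_r(\log n)$ stages each, and the numbers $M$ decrease geometrically.

Once fewer than $C_r\log^2n$ searches remain, we use single dummies as fillers and as new paddings. Then only paddings made earlier can give new searches, and those give no further ones. Two more waves finish the work, whp with $O_r(\log^2n)$ dummies. □

We call one application of Lemma 5 a *round*.

## 3 Producing Tuners in Parallel

To answer requests we need atoms whose masses are spread over $I=[10\lambda,11\lambda)$. If a list of total mass $y$ is positive and begins with a stock element, this element has mass
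$$g(y)=-\ln\Big(1-\frac r{1-e^{-y}}\Big).$$
We will use it as the last atom of another list, and iterate.

The iteration needs a first atom that is heavier than a stock element. We cannot borrow a tuner for that long, as its producer would be blocked. Therefore we first construct a separate source for it.

Let $m=\lfloor1/(10\lambda)\rfloor$. A *chain* is a sequence of pools, all recorded as positive, in which consecutive pools share one element, called a *link*, and which are otherwise disjoint. Every pool has between $m/2$ and $m+1$ elements from the stock. Those that are not links are *private*. One end pool may additionally contain a tuner, called the *anchor*.

Consider an element $x$ of a pool $R$, other than the anchor. Condition only on $R$ and on the pools on one side of it, none of which contains $x$. Then
$$x\text{ has mass in }[5\lambda,30\lambda]. \tag{2}$$
This follows by induction along the chain. Before we condition on $R$, its atoms are independent, with total mass between $m\lambda/2$ and $(m+45)\lambda$. Hence $R$ has probability in $[0.04,0.1]$, and conditioning on it gives $x$ a probability in $[10r,25r]$.

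We use two manipulations at the end of a chain opposite to the anchor, or at either end if there is no anchor.

*Removing the end pool.* Put its link last, or the anchor if only one pool is left. By (2) the pool is a positive list, where the link is offered by the rest of the chain. Search this list. The pool disappears from the record. If the link is found positive, the next pool disappears too. We never remove the last pool of a chain without anchor.

*Trying an extension.* Decide the union of a private element of the end pool and $m$ stock elements. It is positive with probability in $[0.09,2/5]$, and then it becomes the new end pool. Otherwise delete that private element. Whenever a deletion leaves fewer than $m/2+1$ elements in the end pool, we remove the pool.

Let $\ell=\lceil200\log n\rceil$.

**Lemma 6.** *Whp a job of $O(\log n)$ operations creates a chain without anchor of length between $\ell-1$ and $\ell$. Whp a job of $O(\log n)$ operations releases all atoms of a given chain without anchor of length between $\ell-3$ and $\ell$. Both jobs release all tuners they take.*

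*Proof.* To create a chain, try extensions until the length is $\ell$. Whenever the chain is empty, use a tuner in place of the private element; on success it becomes the anchor. The unused tuner of a request is returned.

Consider the potential $\Phi=\text{length}+100z/m$, where $z$ is the size of the end pool, or $m/2$ for the empty chain. If a failure would not cause a removal, then success raises $\Phi$ by at least 1 and failure lowers it by at most $100/m$. Otherwise success raises $\Phi$ by at least 50 and failure lowers it by at most 3. So $\Phi$ has bounded increments and drift at least $0.08$. By Azuma's inequality, whp $O(\log n)$ tries suffice. Finally decide the anchor, whose probability is $O(r)$. At most one pool disappears.

To dissolve a chain, try extensions with a tuner added to the $m$ stock elements, until one succeeds. Whp fewer than $80\log n$ tries fail. Each failure shortens the chain by at most two pools, so it is not exhausted. After the success the chain has an anchor at this end. Now remove all pools, beginning at the other end. □

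Put $D=\lceil\log n\rceil$. The function $g$ is decreasing, and $J=g^{-1}(I)$ is an interval $(y_0,y_1]$ whose endpoints tend to $\ln(11/10)$ and $\ln(10/9)$ as $r\to0$. On $J$ we have $|g'|=\Theta(r)$ and $|g''|=O(r)$.

A *visit* of depth $k$ is applied to an atom $U$ with mass in $[5\lambda,30\lambda]$, as follows.

1. Put as many stock elements in front of $U$ as possible, such that the total mass $y^*$ is at most $y_1$. Decide the union. If it is negative, stop.
2. While the mass $y$ of the remaining list lies in $J$, treat its first element, which has mass $g(y)\in I$. The probability that a visit reaches this element is $\rho(y)=e^{-(y^*-y)}(1-e^{-y})=\Theta(1)$.
   - If $k<2D$, *promote* it with probability $|g'(y)|/\rho(y)=O(r)$. This means that we apply a visit of depth $k+1$ to it, and decide it afterwards if it was returned.
   - If it is not promoted, offer it as an *output*, and wait until it is settled.
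   - If it is positive, return the rest of the list and stop. Otherwise delete it.
3. Search the remaining list.

A *producer* creates a chain (its *birth*) and applies a visit of depth 0 to a private element of an end pool. This shortens the chain by at most two pools. Then it dissolves the chain (its *death*). Its *moves* are the operations and outputs of the visits, and finally the death.

**Lemma 7.** *For some $\Lambda=O_r(\log^3n)$ the following holds, whatever chain a producer is born with. Whp it makes at most $\Lambda$ moves. In expectation its visits make $O(D)$ operations and $O(D/r)$ outputs. If $I$ is divided into $P\le4n$ equal cells, then every cell contains the masses of an expected number of $\Omega(D/(rP))$ outputs among the first $\Lambda$ moves.*

*Proof.* For a nonnegative function $f$ of bounded variation on $I$, define the $\lambda$-periodic function
$$(\mathcal Lf)(\theta)=\sum_{y\in J,\ y\equiv\theta\ (\mathrm{mod}\ \lambda)}|g'(y)|\,f(g(y)).$$
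A visit to an atom of mass $\theta$ reaches and promotes the element belonging to $y$ with probability exactly $|g'(y)|$. Hence, for $1\le k\le2D$, the sum of $f$ over the masses visited at depth $k$ has expectation $(\mathcal L^kf)(\theta_0)$, where $\theta_0$ is the initial mass.

Let $\bar f$ denote the mean and $v(f)$ the total variation of $f$ on $I$. Substitution shows that $\mathcal L$ preserves the mean. The translates of $I$ by multiples of $\lambda$ are disjoint. Therefore $v(\mathcal Lf)$ is at most the total variation of $|g'|\cdot(f\circ g)$, extended by zero outside $J$. With $\sup f\le\bar f+v(f)$ we get
$$v(\mathcal Lf)\le O(r)\,(v(f)+\sup f)\le\tfrac14\,(v(f)+\bar f).$$
By iteration,
$$|(\mathcal L^kf)(\theta)-\bar f|\le4^{-k}v(f)+\bar f/3\qquad\text{for all }\theta\text{ and }k\ge1. \tag{3}$$

For $f=1$, inequality (3) bounds the expected number of visits at each depth by $4/3$. A visit accounts for at most three operations and $O(1/r)$ outputs. This proves the two upper bounds on expectations.

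At any moment at most $2D+1$ visits are in progress, each with $O_r(1)$ untreated elements. Each of these elements, when reached, causes $O_r(D)$ moves in expectation. So the expected number of remaining moves is always $O_r(D^2)$. Applying Markov's inequality $O(\log n)$ times in succession gives $\Lambda$. It also shows that the expected number of moves after the first $\Lambda$ is $O_r(D^2n^{-10})$.

Finally, let $f$ be the indicator function of a cell, so that $\bar f=1/P$ and $v(f)\le2$. For $k\ge D$, inequality (3) yields $\mathcal L^kf\ge1/(2P)$. A visit outputs the element belonging to $y$ with probability at least $\rho(y)/2=\Omega(|g'(y)|/r)$. Thus the visits of depth $k$ put $\Omega((\mathcal L^{k+1}f)(\theta_0)/r)$ outputs into the cell in expectation. Sum over $D\le k\le2D$, and subtract the negligible number of late moves. □

## 4 Excess versus Number of Stages

We first give a lower bound, against which the strategy can be measured.

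**Theorem 1.** *Let $0<r<1/2$, and suppose that $(1-r)^k\ne1/2$ for all integers $k$. There is a constant $c>1$, depending only on $r$, such that every strategy with at most $s$ stages has excess at least $c^{-s}nh(r)$ in the statistical model.*

*Proof.* By averaging, it suffices to consider deterministic strategies. Put $\kappa=h(r)/r$ and $\gamma=1-\max_{k\ge0}h((1-r)^k)>0$. Let $Y_i$ be the answers of the first $i$ stages, $T_i$ their expected number, and $R$ the excess.

Imagine that, for one pool after another, we are also told its first defective in a fixed order of the elements. This fixes the states of some elements and leaves the others independent with probability $r$. Each such message has conditional entropy at most $\kappa$, the entropy of a geometric variable. Given the messages for the first $i-1$ stages, a pool of stage $i$ is negative with probability 0 or a power of $1-r$. Hence
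$$H(Y_i)\le\kappa T_{i-1}+(1-\gamma)(T_i-T_{i-1}).$$
All answers together determine the input, so $nh(r)\le H(Y_i)+T_s-T_i$. It follows that
$$R\ge T_i-H(Y_i)\ge\gamma T_i-\kappa T_{i-1}.$$
Induction gives $T_i\le c^iR$ for $c=(1+\kappa)/\gamma$. Since $T_s\ge nh(r)$, the claim follows. □

Now we assemble the strategy.

**Theorem 2.** *There is an absolute constant $r_0>0$ with the following property. For every fixed, known $r\in(0,r_0]$, some randomized strategy always identifies all defectives within $O_r(\log^6n)$ stages, and its expected query number in the statistical model is*
$$nh(r)+O_r(\log^6n).$$
*More precisely, for large $n$ it never asks more than $n^2$ queries, and with probability at least $1-n^{-7}$ it asks at most $\iota(X)+O_r(\log^6n)$.*

*Proof.* We may assume that $n$ is large. The strategy is a sequence of rounds.

*Timetable of a producer.* Its birth is a job in some round. The subsequent rounds are grouped into *periods* of two rounds. After its birth, the producer waits for a random number of periods, uniform in $\{0,\dots,2\Lambda-1\}$. Then it makes one move per period. An operation or the death is a job in the second round of the period. An output belongs to the *library* of the first round, and if it is not settled there, it is settled in the second round. Unless we abort, a producer lives for at most $6\Lambda$ rounds after its birth.

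*Birth rates.* An *epoch* consists of $6\Lambda$ rounds. Let $u_i$ be the number of unsettled real elements at the beginning of epoch $i$, and let $K$ be a large constant depending on $r$. As long as $u_i\ge K\Lambda D^2$, we put
$$a_1=1,\qquad a_i=\min\Big\{2a_{i-1},\ \Big\lfloor\frac{u_i}{K\Lambda D}\Big\rfloor\Big\}.$$
In every round of epoch $i$, we let $a_i$ producers be born, and we settle $a_iD$ further stock elements. When $u_i<K\Lambda D^2$ for the first time, a closing epoch without births lets the producers finish. Then the remaining $O_r(\log^5n)$ elements are tested individually.

We show by induction that $u_i\ge\frac23u_{i-1}$. This implies $a_i/2\le a_{i-1}\le2a_i$. Consider one round, and let $a$ be the current birth rate, or the previous one in the closing epoch.

*Settling outputs and stock elements.* We divide the atoms to be settled into groups of $\lfloor1/(100\lambda)\rfloor$, with one smaller group if necessary. Each group is a job. Append a block of mass $50\lambda$ to obtain a list, decide its union, and search it if it is positive. Repeat with the returned atoms of the group. A group with $k$ positive atoms needs at most $2(k+1)$ operations.

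*Demand.* The result of a move depends only on the producer's own tree. By Lemma 1, the results of moves that begin together are independent and have their nominal distributions. They are also independent of the results of moves already in progress. So we may regard each result as drawn when its move begins, and apply Lemma 2 with the producers as activities.

At most $12\Lambda a$ producers are alive. Because of the random delay, any given move of a producer falls into the current period with probability at most $1/(2\Lambda)$. By Lemmas 2 and 7, whp the round involves $O(aD)$ operations of visits, $O(aD/r)$ outputs, and $O(a+D)$ deaths. The groups number $O(aD)$ and whp contain $O(aD)$ positive atoms. Together with Lemma 6, this gives $N=O(aD+D^2)$ operations. By Lemma 5 the round takes $O_r(D^2)$ stages, and the number of requests is
$$O(LaD)+O_r(D^2). \tag{4}$$

*Supply.* Suppose that we are neither in the first nor in the closing epoch. Divide $I$ into $P=4a$ equal cells. At least $\Lambda a/2$ producers begin, in this round, a period whose number lies between $\Lambda$ and $2\Lambda$. For each of them, every move number $1,\dots,\Lambda$ falls into this period with probability exactly $1/(2\Lambda)$. By Lemmas 2 and 7, whp every cell contains at least $\beta D/r$ library atoms, for an absolute constant $\beta>0$.

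Number the cells from 0 to $P-1$. Given a request, choose an integer $t$ such that its residue lies in $[(t+3)\lambda/P,(t+4)\lambda/P)$ modulo $\lambda$. Suppose that more than half of the cells still contain two unused atoms. By the pigeonhole principle, two such cells, possibly equal, have numbers adding up to $t$ modulo $P$. Take an unused atom from each. Their total mass falls short of the residue by an amount between $\lambda/(4a)$ and $\lambda/a$. Unite the second atom with a *small dummy* of exactly this mass. If this union is ever settled as positive, we open the dummy, whereupon the library atom is settled or returned. We have obtained two tuners.

In this way at least $a(\beta D/r-1)$ requests can be answered. Since $rL\to0$ as $r\to0$, and all constants involved are absolute, this exceeds the term $O(LaD)$ in (4) for $r\le r_0$. Each of the remaining $O_r(D^2)$ requests is answered by two dummies with masses in $I$. In the first and in the closing epoch we have $a=O(D)$. There, all $O_r(D^2)$ requests of the round are answered by dummies.

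*Stock and progress.* Every request and every operation takes $O_r(1)$ stock elements. So epoch $i$ takes $O_r(\Lambda(a_iD+D^2))=O_r(u_i/K)$ of them, which is at most $u_i/10$ for large $K$. Likewise, the closing epoch takes at most $u_{i-1}/10$. The elements held by producers at the beginning of epoch $i$ were all taken in epoch $i-1$. Hence the stock never runs out, and outside the closing epoch
$$u_{i+1}\ge u_i-u_i/10-u_{i-1}/10\ge\tfrac23u_i,$$
where $u_0=n$. This completes the induction.

Every epoch between the first and the closing one either doubles the birth rate or settles at least $u_i/K$ elements. The latter can happen only $O_r(\log n)$ times, and each time the birth rate is at most halved. Since $a_i\le n$, there are $O_r(\log n)$ epochs. This amounts to $O_r(\log^4n)$ rounds and $O_r(\log^6n)$ stages.

*Queries.* A round creates $O_r(aD)$ small dummies, since each is attached to a library atom. The negative ones cost $O(\lambda/a)$ each. Whp only $O_r(D)$ are positive, and these cost $O_r(D)$ each. The $O_r(D^2)$ other dummies of the round have probabilities in $[r,1/2]$ and cost $O_r(1)$ each. So the total cost of all dummies is $O_r(\log^6n)$. All queries before the last stage are balanced, and Lemma 1 gives the bound $\iota(X)+O_r(\log^6n)$.

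We have used fewer than $n^3$ events that hold whp, so all of them hold with probability at least $1-n^{-7}$. In any case the bound on the stages is respected, because otherwise we abort. A stage has $O_r(n)$ queries, so there are never more than $n^2$ in total. This yields the expectation. Elements are settled only by logical inference from the answers, hence the outcome is always correct. □

**Corollary 1.** *Let $r\le r_0$ be fixed, and let exactly $d=rn$ defectives be present, with $d$ known. Some randomized strategy always identifies them within $O_r(\log^6n)$ stages. For every input it uses an expected number of at most $\log\binom nd+O_r(\log^6n)$ queries.*

*Proof.* Permute the elements at random and apply Theorem 2. The input is now distributed as in the statistical model, conditioned on having $d$ defectives. This event has probability at least $1/(n+1)$, because $d$ is the most likely number. So the query bound fails with probability $O(n^{-6})$. Moreover, $\iota(X)=nh(r)\le\log\binom nd+\log(n+1)$. □

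**Corollary 2.** *Let $r\le r_0$ be fixed and known, let $\epsilon$ be small enough depending on $r$, and let $n\ge\epsilon^{-2}$. In the statistical model, an expected number of $(h(r)+\epsilon)n$ queries can be achieved in $O_r(\log^6(1/\epsilon))$ stages. If no power of $1-r$ equals $1/2$, then $\Omega_r(\log(1/\epsilon))$ stages are necessary.*

*Proof.* Split the elements into sets of sizes between $b=\lceil\epsilon^{-2}\rceil$ and $2b$, and apply Theorem 2 to them in parallel. The excess per set is $O_r(\log^6b)\le\epsilon b$. The lower bound is Theorem 1. □

**Remarks:**

(1) In the statistical model we can fix all coin tosses, including those for the dummies, without increasing the expected query number. So the bounds on the excess and the stages are also achieved by deterministic strategies. We do not claim them for the worst-case query number.

(2) The exponent 6 has not been optimized, and the true number of stages for excess $\epsilon n$ remains open between the two bounds of Corollary 2. Theorem 1 also leaves open the rates $r=1-2^{-1/k}$.

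(3) The constant $r_0$ from our proof is extremely small, and the strategy is not meant for laboratory use. It would be interesting to determine the set of rates for which polylogarithmic excess is possible.
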